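# Optimism and Second-Order Adaptivity: A Characterization for Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic learner receives a hint about each loss and pays only for the errors of the hints. We determine which regret bounds can be made optimistic in finite-dimensional online linear optimization with full information, a bounded comparator set, and an error set closed under scaling by $[-1,1]$. Call a bound *second-order* if it is insensitive to many small losses of bounded total size. We show that every achievable second-order bound is also achievable with hints, with no change in its constants, by optimistic mirror descent with an adaptive regularizer. Conversely, for bounds that are monotone, ignore zero errors and are bounded on each horizon, every optimistic guarantee follows from a second-order one up to an arbitrarily small additive constant. We then characterize, up to absolute constants, the complexity term that replaces $(\log n)/\eta$ in best-expert variance and path-length bounds, for any class with bounded hint errors and any step size $\eta\le1$. These are existence results, and the learners need not be efficient.

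## 1. Introduction

Online learners can do much better than their worst-case guarantees when the losses are predictable. Suppose that before seeing the losses $z_t\in[-1,1]^n$ of $n$ experts, the learner receives a hint $m_t\in[-1,1]^n$. For step sizes $\eta\le 1/4$, Steinhardt & Liang (2014) gave an exponentiated gradient algorithm with

$$\mathrm{Regret}(i)\le\frac{\log n}{\eta}+\eta\sum_{t=1}^T(z_{t,i}-m_{t,i})^2. \tag{1}$$

Only the errors on expert $i$ appear, so the hint $m_t=z_{t-1}$ gives a bound in terms of that expert's path length. They also proved a matrix version.

Their argument combines *adaptivity*, which lets the bound depend on the observed losses, with *optimism*, which replaces those losses by hint errors. It applies when a regularizer satisfies a certain one-step inequality. This raises three questions. Which adaptive bounds can be made optimistic? Does a suitable regularizer always exist? And what is the right form of (1) for a structured class, where $\log n$ may be far too large? We answer these as follows.

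- **Second-order adaptivity implies optimism** (Theorem 3.1). A second-order bound is achievable with hints exactly when it is achievable without them, and exactly when the corresponding martingale inequality holds. It is enough to achieve it with an unconstrained learner that sees the direction of each loss in advance.
- **Mirror descent suffices** (Theorem 3.1, Corollary 3.2). For bounds given by second-order corrections that are linear in the comparator, the sufficient condition of Steinhardt & Liang is also necessary, once subgradients are allowed.
- **Optimism implies second-order adaptivity** (Theorem 3.3), under the regularity conditions listed in the abstract. First-order bounds cannot in general be made optimistic (Proposition 2.2).
- **The bound (1) has an optimal analog for every class with bounded errors** (Theorems 4.1 and 4.2). For $\eta\le1$, its complexity term is the offset sequential Rademacher complexity, with no logarithmic loss. Appendix B removes the step size.

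**Related work.** Bounds involving the best expert's squared losses are due to Cesa-Bianchi et al. (2007). Variance, path length and general hints were studied by Hazan & Kale (2010), Chiang et al. (2012) and Rakhlin & Sridharan (2013). Optimistic versions of adaptive algorithms have since been designed case by case (Mohri & Yang, 2016; Wei et al., 2016; Chen et al., 2021; Zhao et al., 2026). Cutkosky & Orabona (2018) and Cutkosky (2019) give black-box reductions that add constraints and hints. These are formulated for bounds that measure losses by a norm, which (1) does not.

The duality between martingale inequalities and pathwise inequalities goes back to Burkholder (1984); see also Beiglböck & Nutz (2014) and Rakhlin & Sridharan (2017). The closest work is that of Foster et al. (2015; 2017; 2018), who characterize adaptive bounds in supervised learning, where features arrive before the prediction. Our Proposition 2.3 is an instance of this known method. The new step shows that, for second-order bounds, their protocol is equivalent to the constrained protocol with hints. Universality of mirror descent was known for worst-case bounds, up to logarithmic or constant factors (Srebro et al., 2011; Gatmiry et al., 2025).

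Offset complexities were introduced for online regression by Rakhlin & Sridharan (2014). Foster et al. (2015) obtain comparator-dependent bounds with predictable sequences for general classes, in the supervised protocol and with extra logarithmic factors.

## 2. Regret Bounds with and without Hints

**Setting.** Let $U\subset\mathbb R^d$ be a nonempty bounded set of comparators, and let $W$ be its closed convex hull. Let $G\subseteq\mathbb R^d$ be nonempty, with $sg\in G$ whenever $g\in G$ and $|s|\le1$. We do not assume that $G$ is convex. Unmarked norms are Euclidean.

In round $t$ the learner sees an arbitrary hint $m_t\in\mathbb R^d$ and plays $w_t\in W$. It then sees $z_t=m_t+e_t$, where $e_t\in G$. Its regret is $\mathrm{Regret}(u)=\sum_t\langle z_t,w_t-u\rangle$. Learners are deterministic except in Appendix C. Taking $U$ to be the standard basis gives the experts problem, and taking it to be the density matrices gives the matrix problem.

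**Bounds.** A *bound* assigns a number $B(e;u)\in[0,\infty)$ to each finite sequence $e$ in $G$ and each $u\in U$. It is *achievable with hints* if some learner guarantees $\mathrm{Regret}(u)\le B(e_1,\dots,e_T;u)$ for all $T$, all $u$ and all inputs. It is *achievable without hints* if some learner guarantees this when every $m_t$ is zero.

**Definition 2.1.** A bound $B$ is *second-order* if, for every sequence $e$ and every $L<\infty$,

$$\lim_{\delta\to0}\ \sup_{g,u}\,|B(g;u)-B(e;u)|=0.$$

Here $u$ ranges over $U$, and $g$ ranges over sequences obtained from $e$ by inserting, anywhere, elements of $G$ whose norms are at most $\delta$ and sum to at most $L$.

The inserted terms have total squared norm at most $L\delta$. So any function of $\sum_tg_tg_t^\top$ that is continuous, uniformly in $u$, is second-order. This covers (1), its matrix version, and the diagonal and full-matrix AdaGrad bounds. For any norm $\|\cdot\|_X$, further examples are $(\sum_t\|g_t\|_X^p)^{1/p}$ with $p>1$, and $\mathbb E_\sigma\|\sum_t\sigma_tg_t\|_X$. Throughout, the $\sigma_t$ are independent fair signs.

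The sum $\sum_t|\langle g_t,u\rangle|^p$ is also second-order for every $p>1$. At $p=1$, optimism can fail.

**Proposition 2.2.** *Let $U=G$ be the unit ball of $\mathbb R^{2T}$. The bound $\sum_t|\langle g_t,u\rangle|$ is achievable without hints. With hints, every learner can be forced to have regret at least $\sqrt T/2$ against some $u$ with $\langle e_t,u\rangle=0$ for all $t$.*

*Proof.* Without hints, play $0$. With hints, let $e_t$ be a uniformly random one of the basis vectors numbered $2t-1$ and $2t$, and let $m_t=-\mathbb Ee_t$. The learner's expected loss is zero. Let $u$ be the normalized sum of the $T$ unchosen basis vectors. Then $\langle e_t,u\rangle=0$ and $\sum_t\langle z_t,u\rangle=-\sqrt T/2$. ∎

**Processes.** A *process* is a finite rooted tree with edges labeled by elements of $G$, together with a distribution on the outgoing edges of each internal node. A random walk from the root to a leaf produces a sequence $e=(e_t)$. Write $\bar e_t$ for the mean label at the node where $e_t$ is drawn. The process is *centered* if all these means vanish, so centered processes are finite martingale difference sequences.

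**Proposition 2.3.** *A bound $B$ is achievable with hints if and only if every process satisfies*

$$\mathbb E\sup_{u\in U}\Big[\sum_t\langle\bar e_t-e_t,u\rangle-B(e;u)\Big]\le0. \tag{2}$$

*The same holds if games and processes are limited to $T$ rounds.*

*Suppose that (2) holds with no limit on the horizon, and that deleting zero terms does not change $B$. Then there are finite convex functions $\Phi_h$, indexed by finite sequences $h$ in $G$, with the following properties. First, $\Phi_\emptyset(0)\le0$ and $\Phi_h(\theta)\ge\langle\theta,u\rangle-B(h;u)$. Second, for every $h$ and $\theta$, some $w\in W\cap\partial\Phi_h(\theta)$ satisfies*

$$\Phi_{he}(\theta-e)\le\Phi_h(\theta)-\langle w,e\rangle\qquad\text{for all }e\in G. \tag{3}$$

The proof is in Appendix A. In (2), the linear term involves the centered increments $e_t-\bar e_t$, while $B$ is evaluated on the uncentered ones. This mismatch is what separates (2) from an ordinary martingale inequality.

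## 3. Adaptivity Implies Optimism

To state the result in full, we introduce a protocol that appears much easier for the learner. In the *supervised protocol*, the learner first sees $x_t\in G$ and predicts any real number $v_t$. The adversary then picks $y_t\in[-1,1]$. The learner achieves $B$ if it always has

$$\sum_ty_t\big(v_t-\langle x_t,u\rangle\big)\le B(y_1x_1,\dots,y_Tx_T;u).$$

This learner has no constraints, and it knows each loss vector up to a scalar.

**Theorem 3.1.** *For a second-order bound $B$, the following are equivalent.*

1. *$B$ is achievable with hints.*
2. *$B$ is achievable without hints.*
3. *$B$ is achievable in the supervised protocol.*
4. *Every centered process $g$ satisfies*
$$\mathbb E\sup_{u\in U}\Big[-\sum_t\langle g_t,u\rangle-B(g;u)\Big]\le0. \tag{4}$$
5. *There are convex regularizers $\psi_t$, depending only on $e_1,\dots,e_{t-1}$, such that $B$ is achieved with hints, under a suitable rule for breaking ties, by*
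$$w_t\in\arg\min_{w\in W}\ \psi_t(w)+\Big\langle m_t+\sum_{s<t}z_s,\ w\Big\rangle.$$

The idea is to center a process without altering its increments. We make each increment wait for a random time, and offset its mean by small steps during the wait. A second-order bound does not charge for these steps.

*Proof.* Clearly 5 implies 1, and 1 implies 2. Predicting $v_t=\langle w_t,x_t\rangle$ shows that 2 implies 3. Also 2 implies 4, since every learner has expected loss zero on a centered process.

A second-order bound ignores zero terms. So if (2) holds, Proposition 2.3 supplies functions $\Phi_h$. Let $\psi_t$ be the Fenchel conjugate of $\Phi_{e_1\dots e_{t-1}}$. Play the subgradient from (3) at $\theta=-m_t-\sum_{s<t}z_s$. This is a minimizer as in statement 5, and it is the learner analyzed in the proof of Proposition 2.3. It remains to derive (2) from either 3 or 4.

**Centering.** Fix a process of depth at most $T$ whose labels have norm at most $b$, and let $\delta\in(0,1]$. At the current node, draw an outgoing edge and call its label $x$.

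- With probability $\delta/(1+\delta)$, *accept*: output $x$ and move along the edge.
- Otherwise, *reject*: output $-\delta x$ and stay at the node.

Repeat until a leaf is reached. Each output is $yx$, where $y\in\{1,-\delta\}$ has mean zero given $x$ and the past. The accepted labels $e$ have the law of the original process.

Let $N$ be the number of rejections and $S$ the sum of the rejected outputs. At each visited node, the number of rejections is geometric with mean $1/\delta$. This number and the rejected labels are independent of the accepted edge. Hence

$$\mathbb E[S\mid\text{accepted path}]=-\sum_t\bar e_t,\qquad \mathbb E(\delta N)^2\le3T^2.$$

By Jensen's inequality, the left side of (2) is at most $\mathbb EY$, where

$$Y=\sup_u\Big[-\Big\langle S+\sum_te_t,\,u\Big\rangle-B(e;u)\Big].$$

**Truncation.** Fix $L\ge1$, and stop early if there have been $\lceil L/\delta\rceil$ rejections. The outputs $g$ now form a finite centered process. It satisfies (4) under statement 4. It also satisfies (4) under statement 3, because the supervised learner's loss $\sum_ky_kv_k$ has mean zero.

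Let $e^\circ$ be the prefix of $e$ accepted before stopping, and put

$$Y^\circ=\sup_u\Big[-\sum_k\langle g_k,u\rangle-B(e^\circ;u)\Big].$$

The sequence $g$ arises from $e^\circ$ by inserting terms of norm at most $b\delta$ and total norm at most $b(L+1)$. There are finitely many possible prefixes. Definition 2.1 and (4) therefore give $\limsup_{\delta\to0}\mathbb EY^\circ\le0$.

We have $Y=Y^\circ$ unless $\delta N\ge L$. Since $U$ is bounded and $B\ge0$, both $|Y|$ and $|Y^\circ|$ are at most $K(1+\delta N)$, where $K$ does not depend on $\delta$ or $L$. Thus

$$\mathbb E|Y-Y^\circ|\le4K\,\mathbb E\big[\delta N\,\mathbf 1\{\delta N\ge L\}\big]\le12KT^2/L.$$

Letting $\delta\to0$ and then $L\to\infty$ proves (2). ∎

**Corrections.** The algorithms of Steinhardt & Liang use a fixed regularizer and add a correction to each loss. For experts the correction is proportional to the squared error, and for matrices to its matrix square. This form is always available for bounds of the corresponding shape.

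**Corollary 3.2.** *Let $B(g;u)=R(u)+\sum_t\langle a(g_t),u\rangle$ be a bound with $a(0)=0$ and $\|a(g)\|=o(\|g\|)$ as $g\to0$. Suppose that $B$ is achievable without hints. Then there is a convex $\psi$ with $\psi\le R$ on $U$ and $\psi^*(0)\le0$, such that for every $\beta$ some $w(\beta)\in W\cap\partial\psi^*(\beta)$ satisfies*

$$\psi^*(\beta-e-a(e))\le\psi^*(\beta)-\langle w(\beta),e\rangle\qquad\text{for all }e\in G. \tag{5}$$

*The updates $\beta_1=0$, $w_t=w(\beta_t-m_t)$, $\beta_{t+1}=\beta_t-z_t-a(e_t)$ achieve $B$ with hints.*

*Proof.* The bound is second-order, so (2) holds. The functions defined in (8) below satisfy $\Phi_h(\theta)=\Phi_\emptyset(\theta-\sum_sa(h_s))$. Take $\psi=\Phi_\emptyset^*$ and apply Proposition 2.3. ∎

Inequality (5) is the condition in Corollary 3.2 of Steinhardt & Liang, with the step size absorbed into $\psi$ and $a$.

**Constraints.** Statement 3 makes no reference to $W$. So a guarantee proved for an unconstrained learner transfers, unchanged and with hints, to every compact convex set on which it is second-order. This includes coordinatewise and full-matrix guarantees.

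**Exact constants.** Let $U$ be the dual ball of a norm $\|\cdot\|_X$, and let $G=\mathbb R^d$. The least $C$ for which $C\,\mathbb E_\sigma\|\sum_t\sigma_te_t\|_X$ is achievable with hints equals the least $C$ for which

$$\mathbb E\Big\|\sum_tg_t\Big\|_X\le C\,\mathbb E\Big\|\sum_t\sigma_tg_t\Big\|_X$$

holds for all finite martingale difference sequences. Foster et al. (2017) studied bounds of this kind in the supervised protocol.

**The converse.** Call $B$ *regular* if it has three properties: deleting a term never increases it, deleting a zero term does not change it, and for each $T$ it is bounded over all $u$ and all sequences of length at most $T$. No continuity is required.

**Theorem 3.3.** *A regular bound $B$ is achievable with hints if and only if, for every $\epsilon>0$, some second-order bound $B'\le B+\epsilon$ is achievable without hints.*

The proof is in Appendix A.

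## 4. Extension to Arbitrary Classes

We now find the analog of (1) for general $U$ and $G$. Write $g(u)=\langle g,u\rangle$. In this section we fix a horizon $T$ and assume that $|g(u)|\le1$ on $G\times U$. The hints remain arbitrary. Let

$$D_u=\sum_te_t(u)^2,$$

which is the squared path length of $u$ when $m_t=z_{t-1}$.

Call $R:U\to[0,\infty)$ *$\eta$-admissible* if

$$\mathbb E\sup_u\Big[\sum_{t=1}^T\big(\sigma_tg_t(u)-\eta g_t(u)^2\big)-R(u)\Big]\le0 \tag{6}$$

whenever each $g_t\in G$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. The least admissible constant, denoted $r(\eta)$, is the offset sequential Rademacher complexity. It is nonincreasing in $\eta$.

**Theorem 4.1.** *Let $0<\eta\le1$. If $\eta D_u+R(u)$ is achievable for $T$ rounds without hints, then $R$ is $\eta$-admissible. If $R$ is $\eta$-admissible, then some learner with hints guarantees, for $T$ rounds and all $u$,*

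$$\mathrm{Regret}(u)\le\eta D_u+384\,R(u). \tag{7}$$

Ordinary symmetrization does not give this. It introduces a ghost sample and needs the squares of both samples as an offset, while (7) provides only the observed squares. We control the ghost squares by running a prediction strategy on artificial noisy labels. The strategy's regret bounds both its approximation error and the relative entropy of those labels. This avoids covering numbers and the logarithms that come with them.

The same quantity determines the minimax regret. Define

$$\Gamma(D)=\inf_{0<\eta\le1}\{\eta D+r(\eta)\}.$$

Let $M(D)$ be the infimum of the $M$ for which some learner guarantees, for $T$ rounds and arbitrary hints, that $\mathrm{Regret}(u)\le M$ for every $u$ with $D_u\le D$.

**Theorem 4.2.** *For every $D\ge\max\{1,r(1)\}$,*

$$\tfrac14\Gamma(D)-\sqrt D\ \le\ M(D)\ \le\ 384\,\Gamma(D).$$

Both theorems are proved in Appendix A. Their constants do not depend on $d$, $T$ or the size of $U$. Theorem B.1 gives a single learner, with no step size, whose regret is $O\big(\Gamma(D_u)+\sqrt{D_u\log(2+D_u)}+1\big)$ for every $u$. We illustrate its guarantee in three cases.

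**Finitely many experts.** For $n$ predictable real sequences $v^i$, the exponential moment bound gives

$$\mathbb E\max_i\sum_t\big(\sigma_tv^i_t-\eta(v^i_t)^2\big)\le\frac{\log n}{2\eta}.$$

So $r(\eta)\le(\log n)/(2\eta)$, and for $n\ge2$ the regret is $O\big(\sqrt{D_u\log(n+D_u)}+\log n\big)$. Chen et al. (2021) obtain this efficiently with $\log(nT)$ in place of both logarithms.

**Littlestone classes.** Take a finite class of binary classifiers with Littlestone dimension $k\in[1,T]$. Use the zero-one loss, and let the hint be the loss on a guessed example. On any tree of examples, the class is covered exactly by at most $(eT/k)^k$ predictable sequences (Rakhlin et al., 2015). Covering the true and guessed examples separately gives $r(\eta)\le k\log(eT/k)/\eta$. A learner that plays mixtures of classifiers therefore has regret

$$O\Big(\sqrt{D_u\,k\log(eT/k)}+k\log(eT/k)\Big).$$

For comparison, Daskalakis & Golowich (2022) obtain $k\,\mathrm{polylog}\,T$ for such learners in the realizable case.

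**Nonparametric classes.** Suppose that the sequential $\ell_\infty$ entropy of the functions $g\mapsto g(u)$ at scale $\alpha$ is at most $H(\alpha)=K\alpha^{-p}$, with $0<p<2$. Offset chaining (Rakhlin & Sridharan, 2014) gives, for each $\gamma\in(0,1]$,

$$r(\eta)=O\Big(\eta T\gamma^2+\frac{H(\gamma)}\eta+\sqrt T\int_0^\gamma\sqrt{H(\alpha)}\,d\alpha\Big).$$

Taking $\gamma=(\eta\sqrt T)^{-2/(2+p)}$ and optimizing $\eta$ gives $\Gamma(D)=O\big(T^{p/4}D^{(2-p)/4}+T^{p/(2+p)}\big)$ for $D\le T$, with constants depending on $K$ and $p$. Only the errors need to have small entropy, since the hints are unrestricted.

## 5. Discussion

For second-order bounds, an optimistic guarantee can be established in the simplest available setting, with no hints, no constraints, and features known in advance. A suitable regularizer then exists automatically.

Two limitations remain. First, our regularizers are defined by a supremum over processes, and we do not know when they can be evaluated efficiently. Appendix C gives a reduction with polynomial overhead that adds hints, but it controls only expected regret and does not add constraints. Second, Theorem 4.2 does not cover $D<r(1)$, where step sizes larger than one may help.

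# Appendix

Appendix A proves the remaining results of the main text. Appendix B removes the step size from Theorem 4.1. Appendix C turns the centering construction into a randomized reduction that also works with partial feedback.

## A. Deferred Proofs

### A.1. The Characterization

*Proof of Proposition 2.3.* For necessity, sample $e$ from the process and give the hints $m_t=-\bar e_t$. Then $z_t=e_t-\bar e_t$, so the learner's expected loss is zero. Taking the expectation of $\sup_u[\mathrm{Regret}(u)-B(e;u)]\le0$ gives (2).

For sufficiency, define

$$\Phi_h(\theta)=\sup_{\text{processes }e}\ \mathbb E\sup_u\Big[\Big\langle\theta+\sum_t(\bar e_t-e_t),u\Big\rangle-B(he;u)\Big]. \tag{8}$$

If the horizon is limited, the supremum is over processes of depth at most $T-|h|$. Each $\Phi_h$ is convex. The empty process gives $\Phi_h(\theta)\ge\langle\theta,u\rangle-B(h;u)$.

Let $e$ be a random element of $G$ with finite support and mean $\bar e$. Using it as the first step, followed by nearly optimal continuations, gives

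$$\Phi_h(\theta-\bar e)\ge\mathbb E\,\Phi_{he}(\theta-e). \tag{9}$$

Point masses show that $\Phi_{he}\le\Phi_h$. Together with (2), this gives $\Phi_h(\theta)\le\sup_u\langle\theta,u\rangle$. So every $\Phi_h$ is finite and continuous, and $\Phi_\emptyset(0)\le0$.

Fix $h$ and $\theta$. By (9), the convex hull of $\{(e,s):e\in G,\ s\le\Phi_{he}(\theta-e)\}$ is disjoint from the open convex set $\{(x,s):s>\Phi_h(\theta-x)\}$. The latter projects onto all of $\mathbb R^d$, so a separating hyperplane is not vertical. Thus there are $c$ and $w$ with

$$\Phi_{he}(\theta-e)+\langle w,e\rangle\le c\le\Phi_h(\theta-x)+\langle w,x\rangle\qquad(e\in G,\ x\in\mathbb R^d). \tag{10}$$

The right inequality says that $w$ is the slope of an affine minorant of $\Phi_h$, and hence of the support function of $U$. Therefore $w\in W$.

Put $\theta_t=-\sum_{s\le t}z_s$ and $h_t=(e_1,\dots,e_t)$. In round $t$, play the $w$ associated with $h_{t-1}$ and $\theta=\theta_{t-1}-m_t$. Taking $e=e_t$ and $x=-m_t$ in (10) gives

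$$\Phi_{h_t}(\theta_t)+\langle w_t,z_t\rangle\le\Phi_{h_{t-1}}(\theta_{t-1}).$$

Sum over $t$ and use $\Phi_{h_T}(\theta_T)\ge\langle\theta_T,u\rangle-B(h_T;u)$. This gives $\mathrm{Regret}(u)\le B(h_T;u)$.

Finally, suppose that the horizon is unlimited and $B$ ignores zeros. Then $\Phi_{h0}=\Phi_h$. Taking $e=x=0$ in (10) gives $c=\Phi_h(\theta)$. Hence $w\in\partial\Phi_h(\theta)$ and (3) holds. ∎

*Proof of Theorem 3.3.* Suppose the bounds $B'$ exist. Each satisfies (2) by Theorem 3.1 and Proposition 2.3. Letting $\epsilon\to0$ shows that $B$ satisfies (2).

Conversely, suppose that $B$ satisfies (2). Choose $s>0$ with $\sqrt s\,\sup_u\|u\|\le\epsilon$. For $\tau\in[s/2,s]$, split a sequence $g$ into consecutive blocks $j=1,2,\dots$. Block $j$ ends as soon as the squared norms of its terms sum to more than $\tau2^{-j}$. Keep the terms that end blocks, and call this subsequence $g^\tau$. The other terms have total squared norm at most $s$. With $\tau$ uniform on $[s/2,s]$, define

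$$B'(g;u)=\epsilon+\mathbb E_\tau B(g^\tau;u).$$

Regularity gives $B'\le B+\epsilon$.

**$B'$ is second-order.** Let $g$ arise from $e=(e_1,\dots,e_T)$ by inserting terms of total squared norm $\kappa<s2^{-T-2}$. Among the first $T+1$ blocks, any block that ends must contain an original term. So $g^\tau$ has at most $T$ terms.

Suppose that no threshold $\tau2^{-j}$ with $j\le T+1$ is within $\kappa$ of a sum of consecutive values $\|e_t\|^2$. Then the insertions do not affect where blocks end, and $g^\tau=e^\tau$. The excluded values of $\tau$ have probability $O(\kappa)$, with a constant depending on $T$ and $s$. Since $B$ is bounded on sequences of length at most $T$, we get $|B'(g;u)-B'(e;u)|=O(\kappa)$ uniformly in $u$. In Definition 2.1 we have $\kappa\le L\delta$, so $B'$ is second-order.

**$B'$ satisfies (4).** Fix $\tau$ and a centered process $g$. Write $g_t=e_t+f_t$, where $e_t=g_t$ if the term is kept and $e_t=0$ otherwise. Whether a term is kept depends only on $g_1,\dots,g_t$. So $e$ and $f$ are processes on the same tree, and $\bar e_t+\bar f_t=0$. Hence

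$$-\sum_tg_t=\sum_t(\bar e_t-e_t)+\sum_t(\bar f_t-f_t).$$

Orthogonality of martingale differences gives $\mathbb E\|\sum_t(\bar f_t-f_t)\|^2\le\mathbb E\sum_t\|f_t\|^2\le s$. Also $B(g^\tau;u)=B(e;u)$. Applying (2) to $e$ yields

$$\mathbb E\sup_u\Big[-\sum_t\langle g_t,u\rangle-B(g^\tau;u)\Big]\le\epsilon.$$

Averaging over $\tau$ gives (4) for $B'$. By Theorem 3.1, $B'$ is achievable without hints. ∎

### A.2. Arbitrary Classes

Below, *predictable* means determined before $\sigma_t$ is drawn, possibly using other randomness. The first lemma is a standard backward induction. The second turns a regret bound into a tail bound, in the manner of Rakhlin & Sridharan (2017).

**Lemma A.1.** *Let $R$ be $\eta$-admissible. There is a strategy that sees $g_t\in G$, predicts $v_t\in[-1,1]$, then sees $y_t\in[-1,1]$, and guarantees for all $u$ that*

$$\sum_{t=1}^Ty_t\big(g_t(u)-v_t\big)\le\frac\eta{32}\sum_{t=1}^Tg_t(u)^2+32R(u). \tag{11}$$

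*Proof.* Put $\eta'=\eta/32$. Applying (6) to $g_t/32$ shows that $32R$ is $\eta'$-admissible. For $F:U\to\mathbb R$ bounded above, let

$$V_t(F)=\sup\ \mathbb E\sup_u\Big[F(u)+\sum_{s=t+1}^T\big(\sigma_sg_s(u)-\eta'g_s(u)^2\big)\Big].$$

The outer supremum is over $G$-valued functions $g_s$ of $\sigma_{t+1},\dots,\sigma_{s-1}$. Each $V_t$ is convex and 1-Lipschitz in the supremum norm.

Set $F_0=-32R$, so that $V_0(F_0)\le0$. Set $F_t=F_{t-1}+y_tg_t-\eta'g_t^2$, viewed as functions of $u$. Given $g_t$, let $V^\pm=V_t(F_{t-1}\pm g_t-\eta'g_t^2)$ and predict $v_t=(V^+-V^-)/2\in[-1,1]$. Convexity gives

$$V_t(F_t)\le\tfrac12(V^++V^-)+y_tv_t\le V_{t-1}(F_{t-1})+y_tv_t.$$

Hence $F_T(u)\le\sum_ty_tv_t$, which is (11). ∎

**Lemma A.2.** *Let $v_t\in[-1,1]$ be predictable, let $0<\lambda\le1$, and put $y_t=(\sigma_t-\lambda v_t)/2\in[-1,1]$. There is a random $Z>0$ with $\mathbb EZ\le1$ such that, for all real $x_1,\dots,x_T$,*

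$$\sum_t\sigma_tx_t\le2\sum_ty_t(x_t-v_t)+\frac\lambda2\sum_tx_t^2+\frac{\log Z}\lambda.$$

*Proof.* Take $Z=\exp\sum_t(\lambda\sigma_tv_t-\lambda^2v_t^2/2)$. Then $\mathbb EZ\le1$, because $\cosh x\le e^{x^2/2}$. The right side minus the left side equals $\frac\lambda2\sum_t(x_t-v_t)^2$. ∎

The next lemma is the main step. Simulating a learner on all label sequences goes back to Ben-David et al. (2009), and weighted versions appear in the fractional covers of Block et al. (2021).

**Lemma A.3.** *Let $R$ be $\eta$-admissible with $\eta\le1$, and let $g_t\in G$ be predictable. There is a random $Z>0$ with $\mathbb EZ\le1$ such that, for all $u$,*

$$\sum_t\big(\sigma_t-\tfrac34\big)g_t(u)^2\le256R(u)+4\log Z.$$

*Proof.* For each fixed $y\in\{\pm1\}^T$, run the strategy of Lemma A.1 on the inputs $g_t$ with labels $y_t$. Its predictions $v_t(y)$ are predictable. Put $\xi_t=(7\sigma_t-1)/8$ and

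$$Z=2^{-T}\sum_y\exp\Big(\frac14\sum_t\xi_tv_t(y)^2\Big).$$

For $|v|\le1$, we have $\mathbb E\,e^{\xi_tv^2/4}\le\exp(-v^2/32+49v^4/2048)\le1$. Hence $\mathbb EZ\le1$.

Now fix $u$ and a realization of $(g,\sigma)$. Let $Q$ be the law on $y$ under which $y_t$ has conditional mean $(g_t(u)-v_t(y))/2$. This is well defined, because $v_t(y)$ depends only on earlier labels. Put

$$\Delta=\mathbb E_Q\sum_t\big(g_t(u)-v_t(y)\big)^2.$$

Averaging (11) over $Q$ gives

$$\Delta\le\frac1{16}\sum_tg_t(u)^2+64R(u). \tag{12}$$

A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign. By the chain rule, $Q$ has relative entropy at most $\Delta/4$ from the uniform law. The Donsker–Varadhan inequality then gives

$$\mathbb E_Q\sum_t\xi_tv_t(y)^2\le4\log Z+\Delta. \tag{13}$$

For real $x$ and $v$, we have $x^2\le\frac32v^2+3(x-v)^2$, and the same with $x$ and $v$ exchanged. Use the first inequality when $\sigma_t=1$ and the second when $\sigma_t=-1$. In both cases,

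$$\big(\sigma_t-\tfrac12\big)x^2\le\xi_tv^2+3(x-v)^2.$$

Substitute $x=g_t(u)$ and $v=v_t(y)$, sum over $t$, and average over $Q$. By (13) and (12),

$$\sum_t\big(\sigma_t-\tfrac12\big)g_t(u)^2\le4\log Z+4\Delta\le4\log Z+\frac14\sum_tg_t(u)^2+256R(u).$$

Rearranging proves the lemma. ∎

*Proof of Theorem 4.1.* For the first claim, give the learner the losses $z_t=-\sigma_tg_t$ and take expectations.

For the second claim, we verify (2). Fix a process, padded with zeros to depth $T$, and let

$$X=\sup_u\Big[\sum_t\big(\bar e_t(u)-e_t(u)-\eta e_t(u)^2\big)-384R(u)\Big].$$

Generate the process as follows. At each node, draw two independent edges with labels $a_t$ and $b_t$, and then draw $\sigma_t$. Follow the second edge if $\sigma_t=1$ and the first otherwise. Let $e'_t$ be the label of the unused edge.

Given the path followed, $e'_t$ has mean $\bar e_t$. So $X\le\mathbb E[X'\mid\text{path}]$, where $X'$ is defined like $X$ with $e'_t$ in place of $\bar e_t$. Suppressing $u$, we have

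$$e'_t-e_t-\eta e_t^2=\phi(\sigma_t,a_t)+\phi(-\sigma_t,b_t),$$

where

$$\phi(\sigma,x)=\Big(\sigma x-\frac\eta8x^2\Big)+\frac\eta2\Big(\sigma-\frac34\Big)x^2.$$

Run the strategy of Lemma A.1 on the inputs $a_t$, with the labels of Lemma A.2 for $\lambda=\eta/8$. Together the two lemmas give

$$\sum_t\Big(\sigma_ta_t(u)-\frac\eta8a_t(u)^2\Big)\le64R(u)+\frac8\eta\log Z_1.$$

Adding $\eta/2$ times the inequality of Lemma A.3 gives

$$\sum_t\phi(\sigma_t,a_t(u))\le192R(u)+\frac8\eta\log Z_1+2\eta\log Z_2.$$

The same argument applies to $b_t$ with the signs $-\sigma_t$. Hence

$$X'\le\frac8\eta(\log Z_1+\log Z_3)+2\eta(\log Z_2+\log Z_4), \tag{14}$$

where each $\mathbb EZ_i\le1$. By Jensen's inequality $\mathbb EX\le\mathbb EX'\le0$, and Proposition 2.3 gives (7). ∎

*Proof of Theorem 4.2.* The upper bound follows from (7) with $R=r(\eta)$.

For the lower bound, take a learner with guarantee $M$ and a sequence $g_t$ as in (6). Put $\lambda=D^{-1/2}$. For each integer $k\ge0$, run a separate copy of the learner without hints. When this copy plays $w_t$, set $v_t=\langle g_t,w_t\rangle$ and $y_t=(\sigma_t-\lambda v_t)/2$, and give it the loss $-2^{-k}y_tg_t$.

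Write $V_u=\sum_tg_t(u)^2$. If $V_u\le4^kD$, the guarantee for copy $k$ gives $\sum_ty_t(g_t(u)-v_t)\le2^kM$. By Lemma A.2,

$$\sum_t\sigma_tg_t(u)\le2^{k+1}M+\frac{V_u}{2\sqrt D}+\sqrt D\log Z_k.$$

Let $Z=\sum_k2^{-k-1}Z_k$. Then $\mathbb EZ\le1$ and $\log Z_k\le\log Z+2^k$. The least $k$ with $V_u\le4^kD$ satisfies $2^k\le1+V_u/D$. With $A=M+\sqrt D$, it follows that for all $u$,

$$\sum_t\sigma_tg_t(u)\le2A+\frac{2A}DV_u+\sqrt D\log Z.$$

Taking expectations shows that $r(2A/D)\le2A$. If $2A\le D$, this gives $\Gamma(D)\le4A$. Otherwise, $\Gamma(D)\le D+r(1)\le2D<4A$. ∎

## B. Adaptive Step Size

The doubling scheme of Steinhardt & Liang replaces the best expert's path length by a maximum over experts. Chen et al. (2021) avoided this for finitely many experts and for matrices, at the cost of a logarithm of $T$. The following result covers every class in Section 4.

**Theorem B.1.** *In the setting of Section 4, a single learner with hints guarantees, for $T$ rounds and all $u$,*

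$$\mathrm{Regret}(u)\le384\,\Gamma(D_u)+22\sqrt{D_u\log(2+D_u)}+80.$$

*Proof.* Let $X_\eta$ and $X'_\eta$ be the variables in the proof of Theorem 4.1 with $R=r(\eta)$. Put $Z=\max\{1,Z_1,\dots,Z_4\}$, so that $\mathbb EZ\le5$. By (14), $X'_\eta\le(20/\eta)\log Z$. Since $(\log x)_+\le x/e$, conditional Jensen gives

$$\mathbb E\Big(X_\eta-\frac{40}\eta\log\frac1\eta\Big)_+\le\frac{20}\eta\,\mathbb E\big(\log(\eta^2Z)\big)_+\le40\eta.$$

These bounds sum to $80$ over $\eta\in\{1,\frac12,\frac14,\dots\}$. By Proposition 2.3, some learner therefore achieves

$$80+\inf_{\eta\in\{1,1/2,\dots\}}\Big\{\eta D_u+384r(\eta)+\frac{40}\eta\log\frac1\eta\Big\}. \tag{15}$$

Write $D=D_u$, and let $\eta_D=\min\{1,\sqrt{\log(2+D)/D}\}$, with $\eta_D=1$ if $D=0$. Given any $\eta\in(0,1]$, evaluate (15) at the least grid point $\eta'\ge\max\{\eta,\eta_D\}$. Then $r(\eta')\le r(\eta)$, and

$$\eta'D\le2\eta D+2\sqrt{D\log(2+D)},\qquad \frac1{\eta'}\log\frac1{\eta'}\le\frac12\sqrt{D\log(2+D)}.$$

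Taking the infimum over $\eta$ proves the theorem. ∎

The middle term cannot be removed, even for two experts. This is the phenomenon identified by Even-Dar et al. (2008). Suppose that a fixed bound $b(D_u)$ is achievable for both experts at every horizon. Give one expert zero loss and the other the losses $-\sigma_t$, and let $S_T=\sum_t\sigma_t$. Then

$$\mathbb E\max\{-b(0),\,S_T-b(T)\}\le0,$$

so $\mathbb E(S_T-b(T))_+\le b(0)$. If $b(T)\le c\sqrt{T\log T}$ with $c<1$, the moderate deviation estimate for $S_T$ makes the left side at least $T^{(1-c^2)/2-o(1)}$. Hence $b(T)\ge(1-o(1))\sqrt{T\log T}$.

## C. A Reduction for Partial Feedback

Suppose that playing $w$ on the loss $z$ reveals only $O_wz$, where $O_w$ is a known linear map. This includes full information, bandits and feedback graphs. Let $\mathcal A$ be a randomized learner with a bounded action set. Assume that its expected regret is at most $B(g;u)$ on every fixed finite sequence $g$ in $G$.

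Given $\delta>0$ with $\delta m_t\in G$ for all $t$, proceed as follows in round $t$.

1. Draw an independent $N_t\ge0$ with $\mathbb P(N_t\ge k)=(1+\delta)^{-k}$.
2. Simulate $N_t$ rounds of $\mathcal A$ on the known loss $\delta m_t$.
3. Play the next action $w_t$ of $\mathcal A$, and return to it the feedback $O_{w_t}z_t-O_{w_t}m_t=O_{w_t}e_t$.

**Proposition C.1.** *For hints and losses fixed in advance, $\mathbb E\,\mathrm{Regret}(u)\le\mathbb E\,B(g;u)$, where $g$ is obtained by inserting $N_t$ copies of $\delta m_t$ before each $e_t$.*

*Proof.* Condition on the history before round $t$. Let $\hat w_1,\hat w_2,\dots$ be the actions that $\mathcal A$ would take if it received $\delta m_t$ forever. They are independent of $N_t$, and $w_t=\hat w_{N_t+1}$. Since $\delta\,\mathbb P(N_t\ge k)=\mathbb P(N_t=k-1)$,

$$\mathbb E\sum_{k=1}^{N_t}\langle\delta m_t,\hat w_k-u\rangle=\mathbb E\langle m_t,w_t-u\rangle.$$

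Add $\langle e_t,w_t-u\rangle$ to both sides and sum over $t$. The expected regret of the reduction thus equals that of $\mathcal A$ on $g$. The sequence $g$ is independent of the randomness of $\mathcal A$, so the guarantee of $\mathcal A$ applies conditionally on $g$. ∎

For example, suppose that $B(g;u)=f\big(\sum_kq(g_k;u),\,|g|\big)$, where $|g|$ is the length of $g$ and $f$ is concave and nondecreasing. Let $q(\cdot\,;u)$ be nonnegative and homogeneous of degree two, with $q(m_t;u)\le1$. Taking $\delta=1/T$ gives

$$\mathbb E\,\mathrm{Regret}(u)\le f\Big(1+\sum_tq(e_t;u),\ T^2+T\Big),$$

using $T+1$ calls to $\mathcal A$ per round in expectation.
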